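# Social Power Evolution at Every Timescale: Convergence and Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns a group of at least three individuals who interact over a constant network and revise their self-appraisals after every $\tau$ steps of discussion. The choice $\tau=1$ gives the single-timescale DeGroot-Friedkin (DF) model, and $\tau=\infty$ gives the original DF model. For irreducible networks without star topology, we prove that every non-autocratic trajectory converges exponentially to the DF equilibrium for every $\tau$, even if $\tau$ changes arbitrarily between rounds. The exponential rate per round is at least $\frac1{136}\min\{1-\sigma^\tau,\,1-2c_{\max}\}$. Here $\sigma$ is a weighted second singular value of the equilibrium influence matrix, and $c_{\max}$ is the largest centrality score. For reversible networks and constant $\tau$, this minimum equals one minus the worst-case convergence factor, up to universal constant factors. For star networks, we determine the leading term of the approach to autocracy, which has order $1/s$ in the number $s$ of rounds and does not depend on the timescale. For reducible networks and rounds of finite length, every non-autocratic trajectory converges, exponentially unless a star sink with at least three nodes collects all the power.

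## I. Introduction

*Problem description and motivation.* This article examines how the evolution of social power depends on the relative speed of opinion formation and reflected appraisal. In the DF model [2], self-appraisals are revised only after the group has reached consensus. In the single-timescale model analyzed by Jia, Friedkin and Bullo [1], they are revised after every exchange of opinions. A group will often lie between these extremes, and the length of its discussions will vary. We ask whether the common prediction of the two models holds in between, and how the length of the discussions affects the speed of convergence.

*Literature review.* The DF model [2] couples DeGroot averaging [4] with Friedkin's reflected appraisal mechanism [5]. Ye *et al.* [6] proved that it converges exponentially on irreducible non-star networks, with an explicit rate when all centrality scores are below $1/3$. They also showed that convergence on stars is not exponential. There are variants in continuous time [9], with stubborn individuals [10], and with signed interactions [11].

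Xu, Liu and Başar [3] proposed revising self-appraisals after a finite number of steps. They analyzed the case of one step and doubly stochastic interactions. For that case, Xia *et al.* [7] obtained an explicit rate that allows time-varying networks. Askarzadeh *et al.* [8] treated damped one-step models by $\ell_1$ contraction. The closest result to ours is the main theorem of [1], Theorem 3.2. It states that the one-step model converges exponentially on every irreducible non-star network, without estimating the rate. We know of no earlier convergence theorem for intermediate timescales on general networks, and of no matching bounds on the rate.

Our proofs draw on several existing ideas. Halder [12] characterized the DF equilibrium as the minimizer of an entropy-type potential. Budhiraja *et al.* [13] constructed entropy-type Lyapunov functions for nonlinear Markov processes in continuous time. We use a different function, the classical matrix-scaling potential (see [14]) of $\mathbf 1\mathbf 1^\top-I$, and show that it decreases at every timescale. The use of singular values for nonreversible chains follows Fill [15].

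*Statement of contributions.* Section II defines the model. Section III treats irreducible networks with $n\ge3$ individuals. Theorem 3.1 gives the exact leading asymptotics on stars. Theorem 3.2, the main result, strengthens [1, Theorem 3.2] for non-star networks in three ways:

1. Convergence holds for every sequence of discussion lengths, finite or infinite.
2. The rate is explicit, and for positive initial conditions there is also a fully explicit error bound.
3. For reversible networks and constant discussion length, the rate is optimal up to a universal constant, in the sense of (6) below.

Section IV extends convergence to reducible networks with finite discussion lengths. Section V concludes, and the proofs are in the Appendices.

## II. The arbitrary-timescale DF model

Let $\Delta_n$ be the probability simplex. Its vertices $\mathbf e_1,\dots,\mathbf e_n$ are the *autocratic* states. Let $C=(C_{ij})$ be a constant row-stochastic matrix with zero diagonal, called the *relative interaction matrix*. Self-weights $x\in\Delta_n$ determine the influence matrix

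$$W(x)=\operatorname{diag}(x)+(I-\operatorname{diag}(x))C .$$

During round $s$ the self-weights are held at $x(s)$, and the group performs $\tau_s$ averaging steps with the matrix $W(x(s))$. At each step the individuals also update their perceived powers by $z\mapsto W(x(s))^\top z$, starting from $z=x(s)$. The final perceived powers become the next self-weights. For constant finite $\tau_s$, this is the mechanism proposed in [3].

**Definition 2.1 (The arbitrary-timescale DF model).** A *schedule* is a sequence $\tau_0,\tau_1,\dots$ in $\{1,2,\dots\}\cup\{\infty\}$. The self-weights evolve by

$$x(s+1)=F_{\tau_s}(x(s)),\qquad F_\tau(x)=\big(W(x)^\tau\big)^\top x,\qquad F_\infty(x)=\lim_{\tau\to\infty}F_\tau(x).\tag{1}$$

The value $\infty$ is allowed only when $C$ is irreducible.

Every $F_\tau$ fixes the vertices. The map $F_1$ is the single-timescale model of [1]. If $C$ is irreducible and $x$ is not a vertex, then $W(x)$ is primitive. Hence $F_\infty(x)$ is its dominant left eigenvector, and $F_\infty$ is the DF map of [2]. Since our results hold for every schedule, $\tau_s$ may also depend on the past trajectory.

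## III. The arbitrary-timescale DF model over irreducible influence networks

Let $C$ be irreducible, and let $c\in\Delta_n$ be its vector of centrality scores, so that $c^\top C=c^\top$. Put

$$\epsilon=1-2\max_i c_i .$$

We have $c_i=\sum_{j\ne i}c_jC_{ji}\le1-c_i$. Equality holds exactly when $C_{ji}=1$ for all $j\neq i$, that is, when $C$ has *star topology* with center $i$. Thus $\epsilon=0$ for stars and $\epsilon>0$ otherwise.

### A. Interactions with star topology

**Theorem 3.1 (Every timescale, star topology).** Let $n\ge3$, and let $C$ be irreducible with star topology and center $1$. Put $\beta=1-\sum_{j\ge2}C_{1j}^2>0$.

(i) (**Equilibria:**) For every $\tau$, the only fixed points of $F_\tau$ are the vertices.

(ii) (**Convergence property:**) For every schedule and every non-autocratic $x(0)$, we have $x(s)\to\mathbf e_1$ and

$$x_j(s)=\frac{C_{1j}}{\beta s}+O\Big(\frac{\log s}{s^2}\Big),\qquad j\ge2 .$$

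To leading order, longer discussions do not reduce the number of rounds that the center needs to become an autocrat.

### B. General row-stochastic interactions

Suppose now that $\epsilon>0$. The DF equilibrium $x^*$ is the unique positive vector in $\Delta_n$ for which $x_i^*(1-x_i^*)/c_i$ does not depend on $i$. Its entries are ordered like those of $c$. These facts are from [2], and we reprove them in Lemma A.2.

Let $\sigma_\tau$ be the operator norm of $W(x^*)^\tau$ on the space $\{h:\sum_i x_i^*h_i=0\}$ with norm $(\sum_i x_i^*h_i^2)^{1/2}$. Write $\sigma=\sigma_1$. Appendix A shows that $\sigma<1$, and we set $\sigma_\infty=\sigma^\infty=0$. In general $\sigma_\tau\le\sigma^\tau$. Equality holds when $C$ is *reversible*, meaning $c_iC_{ij}=c_jC_{ji}$, as for any weighted undirected network. Define

$$\kappa_\tau=\min\{1-\sigma_\tau,\ \epsilon\},\qquad\text{so that}\qquad \kappa_\tau\ge\kappa_1>0.\tag{2}$$

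For the constant schedule $\tau_s\equiv\tau$, the worst-case convergence factor is

$$\rho_\tau=\sup_{x(0)\text{ non-autocratic}}\ \limsup_{s\to\infty}\|x(s)-x^*\|_1^{1/s}.\tag{3}$$

**Theorem 3.2 (Every timescale, row-stochastic interactions).** Let $n\ge3$, and let $C$ be irreducible without star topology.

(i) (**Equilibria:**) For every $\tau$, the fixed points of $F_\tau$ are $\mathbf e_1,\dots,\mathbf e_n$ and $x^*$.

(ii) (**Convergence property:**) For every non-autocratic $x(0)$ there is a constant $K$, depending only on $C$ and $x(0)$, such that for every schedule and every $s$,

$$\|x(s)-x^*\|_1\le K\exp\Big(-\frac1{136}\sum_{k<s}\kappa_{\tau_k}\Big).\tag{4}$$

(iii) (**Explicit transient bound:**) Suppose $x(0)>0$, and put

$$\delta=\min\Big\{\epsilon,\ \min_i\frac{x_i(0)(1-x_i(0))}{c_i}\Big\},\qquad R=\max_i\frac{x_i(0)}{c_i}.$$

Then for every schedule and every $s$,

$$\|x(s)-x^*\|_1\le\frac{2R}{\epsilon\delta^2}\exp\Big(-\frac{\epsilon\delta^6}{32R^3}\sum_{k<s}(1-\sigma^{\tau_k})\Big).\tag{5}$$

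(iv) (**Optimality:**) If $C$ is reversible, or if $\tau=\infty$, then

$$\frac{\kappa_\tau}{136}\le1-\rho_\tau\le8\kappa_\tau .\tag{6}$$

The proof rests on a single function that decreases at all timescales.

**Lemma 3.3 (A common Lyapunov function).** Let $C$ be irreducible, and define

$$U(x)=\sum_{i=1}^n c_i\log\frac{1-x_i}{x_i}.$$

For every positive $x\in\Delta_n$ and every $\tau$, we have $U(F_\tau(x))\le U(x)$. Equality holds exactly when $x_i(1-x_i)/c_i$ does not depend on $i$.

We write $\asymp$ for equality up to universal constant factors. Since $1-\sigma^\tau\asymp\min\{1,\tau(1-\sigma)\}$, statement (iv) has the following consequence.

**Corollary 3.4 (Relationship with the DF model).** If $C$ is as in Theorem 3.2 and reversible, then

$$1-\rho_\tau\asymp\min\{\tau(1-\sigma),\,\epsilon\},\qquad 1-\rho_\infty\asymp\epsilon .$$

Convergence on a reversible network is therefore limited by slow mixing or by closeness to a star, and only the worse of the two matters. Longer discussions help in proportion to $\tau$ until $\tau$ reaches the order of $\epsilon/(1-\sigma)$. From then on, $1-\rho_\tau$ is comparable to its value in the DF model.

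**Remark 1 (Comparison with the single-timescale analysis).** We do not use the convergence theorem of [1]. Its proof in the arXiv version deduces convergence of $W(0)W(1)\cdots W(t)$ from primitivity and a uniform lower bound on the positive entries. These properties alone do not suffice for products in this order: if $W(t)=\mathbf 1v_t^\top$, the product is $\mathbf 1v_t^\top$, which need not converge. The case $\tau_s\equiv1$ of Theorem 3.2 confirms the statement by an independent argument.

### Examples on irreducible networks

*a) A ring.* Let each individual accord weight $1/2$ to each of two neighbors. Then $x^*=\mathbf 1/n$ and $\epsilon\ge1/3$. The eigenvalues of $W(x^*)$ are $\frac1n+(1-\frac1n)\cos\frac{2\pi k}{n}$. Hence $1-\rho_\tau\asymp\min\{\tau/n^2,1\}$, and the two extreme models differ by a factor of order $n^2$.

*b) A wheel.* Let hub $1$ divide its weight equally among a ring of $n-1\ge3$ members. Each member accords $1-\eta$ to the hub and $\eta/2$ to each neighbor, where $0<\eta\le1/2$. This network is reversible, with $\epsilon=\eta/(2-\eta)\le1/3$. The equilibrium equation gives $x_1^*=(1-\eta)(1-x_j^*)\ge1/3$ for $j\ge2$. Thus every entry in the first column of $W(x^*)$ is at least $1/3$, and $\sigma\le2/3$. Hence $1-\rho_\tau\asymp\eta$ for every $\tau$ and $n$.

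## IV. The arbitrary-timescale DF model over reducible influence networks

A *sink* is a strongly connected component of the digraph of $C$ with no outgoing edge. Each sink $S$ has at least two nodes, and the corresponding block of $C$ has a centrality vector $c^S$.

**Theorem 4.1 (Finite timescales, arbitrary networks).** Let $n\ge3$, and let $C$ be row-stochastic with zero diagonal. Suppose all $\tau_s$ are finite and $x(0)$ is non-autocratic. Then $x(s)$ converges to a vector $\bar x$ that vanishes outside the sinks. Put $\zeta_S=\sum_{i\in S}\bar x_i$.

(i) (**Limit within a sink:**) Suppose that $0<\zeta_S<1$, or that $\zeta_S=1$ and $S$ is a non-star sink with at least three nodes. Then $\bar x|_S$ is the unique positive vector with sum $\zeta_S$ for which $\bar x_i(1-\bar x_i)/c_i^S$ is constant.

(ii) (**Convergence of self-weights:**) If $\zeta_S=1$ for a star sink with at least three nodes and center $\ell$, then $\bar x=\mathbf e_\ell$ and $\liminf_s s(1-x_\ell(s))\ge1/2$. In every other case the convergence is exponential.

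**Remark 2 (Star sinks).** The exception in (ii) occurs, for example, when all initial power lies in one such sink. It must therefore also be excluded from the exponential convergence statement in [1, Theorem 4.2(iii)].

## V. Conclusion

On irreducible networks, the limit predicted by the DF model does not depend on how often self-appraisals are revised. The timescale affects the speed, and on reversible non-star networks we have determined this effect up to universal constants.

Two quantitative questions remain. For nonreversible networks and finite $\tau$, we prove only the lower bound in (6). Also, the constant $K$ in (4) is not explicit, while the explicit bound (5) has a weaker exponent. We have not obtained a bound that combines the rate of (4) with a polynomial prefactor.

## Appendix A. Preliminaries and proof of Lemma 3.3

**Lemma A.1.** If $x$ is not a vertex, the support of $F_\tau(x)$ contains the support of $x$ and all its out-neighbors. In particular, if $C$ is irreducible, every non-autocratic trajectory is positive for $s\ge n$.

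*Proof.* For finite $\tau$ and $j\ne i$, we have $F_\tau(x)_i\ge x_i^{\tau+1}$ and $F_\tau(x)_j\ge x_i^{\tau}(1-x_i)C_{ij}$. For $\tau=\infty$, primitivity gives $F_\infty(x)>0$. ∎

In the rest of this appendix, $C$ is irreducible and $n\ge2$. For use in Appendix D, we work on the larger set

$$\Omega=\{x\in\mathbb R^n: x>0,\ \mathbf 1^\top x\le1\},$$

which each $F_\tau$ preserves. For a nonnegative vector $\nu$, put $\|h\|_\nu^2=\sum_i\nu_ih_i^2$ and $\operatorname{Var}_\nu(h)=\min_a\|h-a\mathbf 1\|_\nu^2$. This variance is monotone and homogeneous in $\nu$. Scalar functions act on vectors entrywise, and $\circ$ denotes the entrywise product.

For $x\in\Omega$, define

$$\pi_i=\frac{c_i}{1-x_i},\qquad r_i=\frac{x_i}{\pi_i}=\frac{x_i(1-x_i)}{c_i},\qquad \hat C_{ij}=\frac{c_jC_{ji}}{c_i},$$

and $P=P(x)=\operatorname{diag}(x)+(I-\operatorname{diag}(x))\hat C$. The matrix $P$ is row-stochastic and primitive, and $\pi_iP_{ij}=\pi_jW(x)_{ji}$. Hence $\pi^\top P=\pi^\top$ and

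$$F_\tau(x)=\pi\circ P^\tau r,\tag{7}$$

where $P^\infty=\mathbf 1\pi^\top/\mathbf 1^\top\pi$.

Let $P_i$ and $\hat C_i$ denote the $i$th rows of $P$ and $\hat C$. Stationarity of $\pi$ and the law of total variance give

$$\begin{aligned}\mathcal E_x(h)&:=\|h\|_\pi^2-\|Ph\|_\pi^2=\operatorname{Var}_\pi(h)-\operatorname{Var}_\pi(Ph)=\sum_i\pi_i\operatorname{Var}_{P_i}(h)\\&\phantom{:}=\sum_ic_i\Big[\operatorname{Var}_{\hat C_i}(h)+x_i\big(h_i-(\hat Ch)_i\big)^2\Big].\end{aligned}\tag{8}$$

If $\mathcal E_x(h)=0$, then $h=\hat Ch$, so $h$ is constant. Thus $P$ is a strict contraction on vectors of $\pi$-mean zero. At $x=x^*$, the vector $\pi$ is proportional to $x^*$ and $P$ is the adjoint of $W(x^*)$. This proves $\sigma<1$.

*Proof of Lemma 3.3.* Let $x\in\Omega$, $y=F_\tau(x)$ and $R\ge\max_ir_i$. Substituting $c_i=\pi_i(1-x_i)$ gives

$$U(x)-U(y)=\sum_i\pi_i\Big[x_i\log\frac{x_i}{y_i}+(1-x_i)\log\frac{1-x_i}{1-y_i}\Big]+\sum_i\pi_i\log\frac{y_i}{x_i}.$$

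Each bracket is a binary relative entropy, so it is nonnegative. By (7) and stationarity, the last sum equals

$$\sum_i\pi_i\big[\log(P^\tau r)_i-(P^\tau\log r)_i\big].$$

The function $t\mapsto\log t+t^2/(2R^2)$ is concave on $(0,R]$. Applying Jensen's inequality to each row of $P^\tau$ yields

$$U(x)-U(y)\ge\frac{\operatorname{Var}_\pi(r)-\operatorname{Var}_\pi(P^\tau r)}{2R^2}\ge\frac{\mathcal E_x(r)}{2R^2}.\tag{9}$$

The right side is positive unless $r$ is constant. If $r$ is constant, then $y=x$ by (7). ∎

**Lemma A.2.** Let $0<\zeta\le1$, and suppose $\zeta<1$ or $\epsilon>0$. On each sublevel set of $U$ in $\{x\in\Omega:\mathbf 1^\top x\le\zeta\}$, all entries are bounded away from zero. Exactly one $p\in\Omega$ with sum $\zeta$ has constant $r(p)$, and its entries are ordered like those of $c$.

*Proof.* Let $x_\ell$ be a largest entry of $x\in\Omega$, and put $m=1-x_\ell$. Then $x_j\le\min\{m,1/2\}$ for $j\ne\ell$. Therefore, on all of $\Omega$,

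$$U(x)+\log2\ge(1-2c_\ell)\log\frac1m+\sum_{j\ne\ell}c_j\log\frac m{x_j},\tag{10}$$

and every term on the right is nonnegative. On a sublevel set, this bounds each $x_j/m$ from below. The number $m$ is also bounded below, either by $1-\zeta$ or through the first term. This proves the first claim.

It follows that $U$ attains its minimum on the slice $\mathbf 1^\top x=\zeta$. Since $\partial U/\partial x_i=-1/r_i$, the critical points on the slice are exactly the points with constant $r$.

Parametrize the slice by $x=\zeta w$, where $w_i=e^{\theta_i}/\sum_je^{\theta_j}$. Then

$$U=\sum_ic_i\log\Big(\sum_je^{\theta_j}-\zeta e^{\theta_i}\Big)-c^\top\theta-\log\zeta .$$

For $\zeta<1$, each logarithm is a log-sum-exp function with positive coefficients, so it is strictly convex modulo $\mathbf 1$. For $\zeta=1$, the second derivative in the direction $u$ is

$$\sum_{j<k}w_jw_k(u_j-u_k)^2\sum_{i\ne j,k}\frac{c_i}{(1-w_i)^2}\ \ge\ \epsilon\operatorname{Var}_w(u),\tag{11}$$

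because $1-c_j-c_k\ge\epsilon$. In both cases the critical point is unique.

The ordering follows from $p_i(1-p_i)-p_j(1-p_j)=(p_i-p_j)(1-p_i-p_j)$ and $p_i+p_j<1$ for $i\neq j$. ∎

Now fix $p\in\Omega$ with $r(p)=\alpha\mathbf 1$, and write $P=P(p)$. We use the inner product $\langle u,h\rangle=\sum_ip_iu_ih_i$ and its norm $\|\cdot\|$. Put

$$L=\mathbf 1^\perp,\qquad g_i=\frac{p_i}{1-p_i},\qquad G=\operatorname{diag}(g),$$

$$J_\tau=G+P^\tau(I-G),\qquad D_\tau(h)=\|h\|^2-\|P^\tau h\|^2 .$$

For $u\in L$, let $Hu$ be the orthogonal projection of $(I-G)u$ onto $L$. The operator $H$ is self-adjoint, and $H\preceq I$.

**Lemma A.3.** Uniformly in $\tau$, as $u\to0$,

$$F_\tau(p\circ(\mathbf 1+u))=p\circ(\mathbf 1+J_\tau u)+O(\|u\|^2).\tag{12}$$

The space $L$ is invariant under $J_\tau$. On $L$ we have $J_\tau=I-(I-P^\tau)H$ and

$$\langle HJ_\tau u,J_\tau u\rangle\le\langle Hu,u\rangle-D_\tau(Hu).\tag{13}$$

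*Proof.* Let $x=p\circ(\mathbf 1+u)$. For finite $\tau$,

$$P(x)^\tau=P(x)^\infty+\big(P(x)-P(x)^\infty\big)^\tau .$$

Near $p$, both $P(x)$ and $P(x)^\infty$ are smooth in $x$, and their difference has norm at most some $\sigma'<1$. Since $\tau\sigma'^{\,\tau-1}$ is bounded, telescoping gives $P(x)^\tau=P^\tau+O(\|u\|)$ uniformly in $\tau$, including $\tau=\infty$. Moreover,

$$\alpha\pi(x)=p\circ(\mathbf 1+Gu)+O(\|u\|^2),\qquad r(x)/\alpha=\mathbf 1+(I-G)u+O(\|u\|^2).$$

Inserting these into (7) and using $P(x)^\tau\mathbf 1=\mathbf 1$ proves (12).

The matrix $I-P^\tau$ annihilates constants and has range in $L$. This gives the invariance of $L$ and the formula for $J_\tau$. Finally, put $h=Hu$ and $d=h-P^\tau h$. The left side of (13) equals

$$\langle Hu,u\rangle-2\langle h,d\rangle+\langle Hd,d\rangle .$$

Now use $\langle Hd,d\rangle\le\|d\|^2$ and $2\langle h,d\rangle-\|d\|^2=D_\tau(h)$. ∎

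We record one more identity. For any positive probability vector $p$, with $g$ and $L$ defined as above, and any $u\in L$,

$$\sum_ip_i(1-g_i)u_i^2=\sum_{j<k}\omega_{jk}\,p_jp_k(u_j-u_k)^2,\qquad\omega_{jk}=\sum_{i\ne j,k}g_i.\tag{14}$$

Indeed, summing first over the pairs that avoid $i$ turns the right side into

$$\sum_ig_i\big[(1-p_i)(\|u\|^2-p_iu_i^2)-p_i^2u_i^2\big]=\|u\|^2-\sum_ip_ig_iu_i^2 .$$

## Appendix B. Proof of Theorem 3.1

Statement (i) follows from (ii). By Lemma A.1, we may shift time and assume $x(0)>0$. Write $b_j=C_{1j}$ for $j\ge2$.

Consider one round that starts at $x$. Put $m=1-x_1$, $z(k)=(W(x)^k)^\top x$ and $M(k)=\sum_{j\ge2}z_j(k)$. Then

$$z_j(k+1)=x_jz_j(k)+b_jm\big(1-M(k)\big),\qquad M(k+1)=m-\sum_{j\ge2}(m-x_j)z_j(k).\tag{15}$$

Since $0\le x_j\le m$, we obtain $m-m^2\le M(k)\le m$ for all $k$. Consequently, for $k\ge1$,

$$z_j(k)\ge b_jmx_1,\qquad|z_j(k)-b_jm|\le m^2 .$$

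These bounds persist in the limit $k\to\infty$.

Let $m_s=1-x_1(s)$ and $\gamma=x_1(0)$. The sequence $m_s$ is nonincreasing, and $m_{s+1}\ge m_s-m_s^2\ge\gamma m_s$. For $s\ge1$, the bounds from round $s-1$ give

$$x_j(s)\ge\gamma b_jm_s,\qquad|x_j(s)-b_jm_s|\le2m_{s-1}^2\le2\gamma^{-2}m_s^2 .$$

Thus, in round $s\ge1$, we have $z_j(k)\ge\gamma b_jm_s$ and $z_j(k)=b_jm_s+O(m_s^2)$, uniformly over all $k\ge0$. Also,

$$m_s-x_j(s)=\sum_{i\ne1,j}x_i(s)\ge\gamma(1-b_j)m_s .$$

Since $\sum_jb_j(1-b_j)=\beta$, the second equation in (15) gives, for every value of $\tau_s$,

$$m_s-m_{s+1}\ge\gamma^2\beta m_s^2,\qquad m_s-m_{s+1}=\beta m_s^2+O(m_s^3).$$

The first relation implies $m_s=O(1/s)$. The second then implies $1/m_{s+1}-1/m_s=\beta+O(1/s)$, so $1/m_s=\beta s+O(\log s)$. Substituting into $x_j(s)=b_jm_s+O(m_s^2)$ completes the proof. ∎

## Appendix C. Proof of Theorem 3.2

Write $p=x^*$, and label the nodes so that $p_1\ge p_2\ge\cdots\ge p_n$. Then $c_1=\max_ic_i$. Put $m=1-p_1$. Summing the equations $p_i(1-p_i)=\alpha c_i$ gives $\alpha=1-\sum_ip_i^2$. Hence

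$$m\le\alpha\le2m,\qquad\alpha\epsilon=\alpha-2p_1m=m^2-\sum_{j\ge2}p_j^2=\sum_{j\ge2}p_j(m-p_j).\tag{16}$$

In particular, $\epsilon\le\alpha$ and $\alpha\epsilon\le m^2-p_2^2\le2m(m-p_2)$. Together with $p_i=\alpha c_i/(1-p_i)$, these give

$$\epsilon c_i\le p_i\le2c_i,\qquad1-p_1-p_2\ge\epsilon/2.\tag{17}$$

### Statement (i)

A fixed point that is not a vertex is positive by Lemma A.1. It has constant $r$ by Lemma 3.3, so it equals $p$ by Lemma A.2. Conversely, (7) shows that $p$ is fixed.

### Statement (iii)

*Step 1: invariant bounds.* We claim that every state $x$ on the trajectory satisfies

$$\delta\le r_i\le R,\qquad\delta c_i\le x_i\le4Rc_i,\qquad1-x_i\ge\delta/2.\tag{18}$$

The argument extends the maximum principle of [3, Lemma 5]. For $t\le1/4$, let $a(t)\in[t,2t]$ be the smaller root of $a(1-a)=t$. For $t>1/4$, set $a(t)=1$.

The inequalities $x_i\le a(Rc_i)$ hold initially. They imply $r_i\le R$ and $x_i\le4Rc_i$. They are preserved: this is trivial if $Rc_i>1/4$, and otherwise (7) gives

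$$F_\tau(x)_i\le\frac{Rc_i}{1-x_i}\le a(Rc_i).$$

Next put $a_i=a(\delta c_i)$. By the definition of $\delta$, we have $\delta c_i\le1/4$ and $x_i(0)\ge a_i$. Since $a_i\le2\delta c_i\le\epsilon$,

$$a_i=\frac{\delta c_i}{1-a_i}\le\frac{\delta c_i}{1-\epsilon}\le\frac\delta2\le\delta(1-c_i)\le\sum_{j\ne i}a_j .$$

Suppose $x_j\ge a_j$ for all $j$. Then $1-x_i\ge\delta/2\ge a_i$, so $x_i\in[a_i,1-a_i]$ and $r_i\ge\delta$. By (7), $F_\tau(x)_i\ge\delta c_i/(1-x_i)\ge a_i$. This proves (18).

*Step 2: decrease in one round.* By (17) and (18), we have $x\ge\delta p/2$ and $\pi=\pi(x)\le2c/\delta$. Also $\pi(p)\ge c$. Hence (8) and the definition of $\sigma$ give

$$\mathcal E_x(h)\ge\frac\delta2\mathcal E_p(h)\ge\frac\delta2(1-\sigma^2)\operatorname{Var}_c(h)\ge\frac{\delta^2}4(1-\sigma^2)\operatorname{Var}_\pi(h).$$

With $b=\delta^2/4$, each application of $P(x)$ therefore multiplies $\operatorname{Var}_\pi$ by at most $1-b+b\sigma^2$. By convexity, $(1-b+b\sigma^2)^\tau\le1-b+b\sigma^{2\tau}$. So (9) yields

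$$U(x)-U(F_\tau(x))\ge\frac{\delta^2(1-\sigma^\tau)}{8R^2}\operatorname{Var}_\pi(r).\tag{19}$$

*Step 3: comparison with the minimum.* Put $u=\log p-\log x$. For $0\le t\le1$, let $w(t)\in\Delta_n$ be proportional to $x^{1-t}\circ p^t$, and put $\phi(t)=U(w(t))$. The normalizing sum is at most $1$, so

$$w_i(t)\ge\min\{x_i,p_i\}\ge\delta c_i\ge\frac{\delta x_i}{4R}.$$

By (11), $\phi''(t)\ge\frac{\epsilon\delta}{4R}\operatorname{Var}_x(u)$. Moreover, $-\phi'(0)$ is the covariance of $1/r$ and $u$ under $x$. Taylor's formula and the Cauchy–Schwarz inequality give

$$U(x)-U(p)\le\sqrt{\operatorname{Var}_x(1/r)\operatorname{Var}_x(u)}-\frac{\epsilon\delta}{8R}\operatorname{Var}_x(u)\le\frac{2R}{\epsilon\delta}\operatorname{Var}_x(1/r).$$

Let $\bar r\ge\delta$ be the $\pi$-weighted mean of $r$. Then $\operatorname{Var}_x(1/r)\le\sum_i\pi_i(r_i-\bar r)^2/(r_i\bar r^2)$. Also $\operatorname{Var}_\pi(r)\le\sum_ix_ir_i\le R$. Therefore

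$$U(x)-U(p)\le\frac{2R}{\epsilon\delta^4}\operatorname{Var}_\pi(r)\le\frac{2R^2}{\epsilon\delta^4}.\tag{20}$$

For a lower bound, put $\psi(t)=\log\sum_ix_ie^{tu_i}$. Then $\psi(0)=\psi(1)=0$ and $\psi''(t)=\operatorname{Var}_{w(t)}(u)$. Since $\phi'(1)=0$, inequality (11) and Pinsker's inequality give

$$U(x)-U(p)=\int_0^1t\phi''(t)\,dt\ge\epsilon\psi'(1)=\epsilon\sum_ip_i\log\frac{p_i}{x_i}\ge\frac\epsilon2\|x-p\|_1^2.\tag{21}$$

By (19) and (20), round $k$ multiplies $U-U(p)$ by at most

$$1-\frac{\epsilon\delta^6}{16R^3}(1-\sigma^{\tau_k}).$$

Using (20) at time $0$ and (21) at time $s$ proves (5).

### Statement (ii)

We use the notation of Lemma A.3. For $u\in L$ we have $\|u\|^2=\sum_{j<k}p_jp_k(u_j-u_k)^2$. Since $\omega_{jk}\ge1-p_j-p_k$, relations (14) and (17) give

$$H\succeq(1-p_1-p_2)I\succeq\frac\epsilon2I.\tag{22}$$

This alone would give a rate of order $\epsilon(1-\sigma_\tau)$. To replace the product by the minimum, we prove that

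$$\langle H^{-1}h,h\rangle\le48\|h\|^2+\frac{20}\epsilon D_1(h),\qquad h\in L.\tag{23}$$

If $p_1<2/5$, then $H\succeq I/5$ and (23) is immediate. Assume $p_1\ge2/5$.

*Step 1: $H$ is small in at most one direction.* Put $v=\mathbf e_1-p_1\mathbf 1\in L$. Then $\|v\|^2=p_1m$, and $\langle u,v\rangle=p_1u_1$ for $u\in L$. Let $\Pi$ be the orthogonal projection of $L$ onto $v^\perp=\{u\in L:u_1=0\}$. Since $v$ is constant on $\{2,\dots,n\}$,

$$\sum_{2\le j<k}p_jp_k(u_j-u_k)^2=m\|\Pi u\|^2 .$$

For $j,k\ge2$ we have $m\omega_{jk}\ge mg_1=p_1\ge1/4$. So (14) gives $H\succeq\Pi/4$. Averaging with (22) yields $H\succeq\frac18\Pi+\frac\epsilon4(I-\Pi)$. Inversion reverses this order, and hence

$$\langle H^{-1}h,h\rangle\le8\|h\|^2+\frac4\epsilon\cdot\frac{p_1h_1^2}m.\tag{24}$$

*Step 2: one step of discussion controls that direction.* Define a probability vector $q$ by $q_1=0$ and $q_j=p_j/m$ for $j\ge2$. For $h\in L$ we have $h_1-q^\top h=h_1/m$. Also

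$$\hat C_{1j}\le\frac{c_j}{c_1}=\frac{q_j(1-p_j)}{p_1},\qquad j\ge2 .$$

Using this bound twice, and then (16),

$$\sum_{j\ge2}\frac{(\hat C_{1j}-q_j)^2}{q_j}=\sum_{j\ge2}\hat C_{1j}\Big(\frac{\hat C_{1j}}{q_j}-1\Big)\le\sum_{j\ge2}\hat C_{1j}\frac{m-p_j}{p_1}\le\frac{\alpha\epsilon}{mp_1^2}\le\frac{2\epsilon}{p_1^2}.$$

By the Cauchy–Schwarz inequality,

$$\big((\hat Ch)_1-q^\top h\big)^2\le\frac{2\epsilon}{p_1^2m}\|h\|^2 .$$

On the other hand, the term $i=1$ of (8) gives

$$D_1(h)=\alpha\mathcal E_p(h)\ge p_1^2m\big(h_1-(\hat Ch)_1\big)^2 .$$

Combining the last two bounds,

$$\frac{p_1h_1^2}m=p_1m(h_1-q^\top h)^2\le\frac{2D_1(h)+4\epsilon\|h\|^2}{p_1}\le5D_1(h)+10\epsilon\|h\|^2 .$$

With (24), this proves (23).

*Step 3: contraction of the linearization.* We have $D_\tau(h)\ge D_1(h)$ and $D_\tau(h)\ge(1-\sigma_\tau)\|h\|^2$. Put $\|u\|_H^2=\langle Hu,u\rangle$. Applying (23) to $h=Hu$ gives $\|u\|_H^2\le68D_\tau(Hu)/\kappa_\tau$. By (13),

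$$\|J_\tau u\|_H\le\Big(1-\frac{\kappa_\tau}{136}\Big)\|u\|_H .\tag{25}$$

*Step 4: the nonlinear trajectory.* Write $x(s)=p\circ(\mathbf 1+u(s))$ and $d_s=\|u(s)\|_H$. Since the simplex is bounded, (12) holds on all of it after enlarging the constant. So there is $B=B(C)$ such that

$$d_{s+1}\le\Big(1-\frac{\kappa_{\tau_s}}{136}\Big)d_s+Bd_s^2\le d_s\exp\Big(-\frac{\kappa_{\tau_s}}{136}+Bd_s\Big).$$

It remains to bound $\sum_sd_s$ independently of the schedule.

Near any non-autocratic point, some fixed power of $W(x)$ has uniformly positive entries. Hence $F_\tau\to F_\infty$ locally uniformly on the non-autocratic states. It follows that $F_\tau(x)$ is jointly continuous in $x$ and in $\tau$, where $\tau$ ranges over the compact space $\{1,2,\dots\}\cup\{\infty\}$.

For fixed $x(0)$, the possible values of $x(n)$ therefore form a compact set. By Lemma A.1, this set consists of positive vectors. On it, the constant $\delta$ of (iii) is bounded below and $R$ is bounded above. Applying (5) from time $n$ bounds $\sum_sd_s$ uniformly over all schedules. This proves (4).

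### Statement (iv)

The lower bound follows from (ii). For the upper bound we use the linear convergence theorem [16, Theorem 10.1.4]. It states that if a map is differentiable at an interior fixed point and its derivative there has spectral radius $\rho<1$, then the supremum of $\limsup_s\|x(s)-x^*\|^{1/s}$ over the orbits converging to that point equals $\rho$. By (12) and (25), $\rho_\tau$ is thus the spectral radius of $J_\tau$ on $L$.

Under either hypothesis of (iv), $A=I-P^\tau$ is self-adjoint on $L$, with $0\prec A\preceq2I$. The operators

$$I-J_\tau=AH,\qquad H^{1/2}AH^{1/2},\qquad A^{1/2}HA^{1/2}$$

have the same real eigenvalues. Let $\lambda_-$ and $\lambda_+$ be the smallest and the largest. Then $1-\rho_\tau=\min\{\lambda_-,\,2-\lambda_+\}$.

For $i\ge2$ we have $p_i\le1/2$, so $\omega_{1k}\le2(m-p_k)$. With $v=\mathbf e_1-p_1\mathbf 1$, relations (14) and (16) give

$$\frac{\langle Hv,v\rangle}{\|v\|^2}=\frac1m\sum_{k\ge2}\omega_{1k}p_k\le\frac{2\alpha\epsilon}m\le4\epsilon .$$

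Since $H^{1/2}AH^{1/2}\preceq2H$, we obtain $1-\rho_\tau\le\lambda_-\le8\epsilon$. This settles the case $\tau=\infty$.

Now let $C$ be reversible and $\tau$ finite. Choose a unit vector $h\in L$ with $Ph=\pm\sigma h$. If $P^\tau h=\sigma^\tau h$, then

$$\lambda_-\le(1-\sigma^\tau)\langle Hh,h\rangle\le1-\sigma^\tau .$$

Otherwise $Ph=-\sigma h$ and $\tau$ is odd. In that case $h_i-(\hat Ch)_i=(1+\sigma)h_i/(1-p_i)$, so (8) gives

$$1-\sigma^2=\alpha\mathcal E_p(h)\ge(1+\sigma)^2\langle Gh,h\rangle .$$

Therefore

$$\lambda_+\ge(1+\sigma^\tau)\big(1-\langle Gh,h\rangle\big)\ge1+\sigma^\tau-(1-\sigma)\ge2\sigma^\tau .$$

In both cases $1-\rho_\tau\le2(1-\sigma^\tau)$. Since $\sigma_\tau=\sigma^\tau$, this completes the proof of (6). ∎

## Appendix D. Proof of Theorem 4.1

*Step 1: power outside the sinks.* By Lemma A.1, for $s\ge n$ the support of $x(s)$ is the set of nodes reachable from the support of $x(0)$. So each sink is either always zero or positive from time $n$ on, and at least one sink is positive.

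Let $\mu_s$ be the total power outside the sinks. It is nonincreasing, and $\mu_n<1$. For $s\ge n$, every node outside the sinks has $1-x_i(s)\ge1-\mu_n$. Regard $x(s)$ as the law of a time-inhomogeneous Markov chain, and let $C_{\min}$ be the least positive entry of $C$. After time $n$, the chain enters a sink within any $n$ steps with probability at least $((1-\mu_n)C_{\min})^n$. Every round contains at least one step, so $\mu_s\to0$ exponentially.

*Step 2: reduction to one sink.* Fix a positive sink. From now on, $x(s)$, $F_\tau$, $U$, $c$ and $\epsilon$ refer to its block. For $s\ge n$ we have $x(s)\in\Omega$ and

$$x(s+1)=F_{\tau_s}(x(s))+\xi(s),\qquad\xi(s)\ge0,\qquad\mathbf 1^\top\xi(s)\le\mu_s .$$

The sum $\mathbf 1^\top x(s)$ increases to a limit $\zeta$, and $\zeta-\mathbf 1^\top x(s)\le\mu_s$.

The function $U$ is decreasing in each coordinate. Hence (9), with $R=1/\min_ic_i$, gives

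$$U(x(s))-U(x(s+1))\ge\frac{\mathcal E_{x(s)}\big(r(x(s))\big)}{2R^2}.$$

By (10), $U\ge-\log2$, so the right side tends to zero. Every positive limit point of $x(s)$ therefore has constant $r$.

*Step 3: the case $\zeta<1$ or $\epsilon>0$.* By Lemma A.2, all limit points are positive, and $x(s)$ converges to the vector $p$ of that lemma. This proves (i).

The operator $H$ at $p$ is positive definite. For $\zeta=1$ this is (22). For $\zeta<1$, apply (14) to $p/\zeta$, which shows that the corresponding quadratic form is nonnegative on $L$. Replacing $p/\zeta$ by $p$ strictly decreases every $g_i$, so the form becomes positive definite.

By (13) and $D_\tau\ge D_1$, there is $\varrho<1$ such that $\|J_\tau u\|_H\le\varrho\|u\|_H$ for all $\tau$ and all $u\in L$. Write $x(s)=p\circ(\mathbf 1+u(s)+t_s\mathbf 1)$, with $u(s)\in L$ and $|t_s|\le\mu_s/\zeta$. Then (12) gives

$$\|u(s+1)\|_H\le\varrho\|u(s)\|_H+O\big(\|u(s)\|_H^2+\mu_s\big).$$

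Since $u(s)\to0$ and $\mu_s$ decays exponentially, the convergence is exponential.

*Step 4: the case $\zeta=1$ with two nodes.* All other sinks have zero power, so $x_1+x_2=1-\mu_s$. The second eigenvalue of $W(x)$ is $-\mu_s$, and $F_1(x)_1-x_1=(x_2-x_1)\mu_s$. Summing a geometric series gives $\|F_\tau(x)-x\|_1\le2\mu_s/(1-\mu_s)$ for all $\tau$. The increments of $x(s)$ thus decay exponentially, and $x(s)$ converges exponentially.

*Step 5: the case $\zeta=1$ for a star with at least three nodes.* By Theorem 3.1(i), no positive probability vector has constant $r$. So every limit point has a zero entry. Since $U(x(s))$ is bounded above, (10) forces such a limit point to be a vertex $\mathbf e_\ell$ with $c_\ell=1/2$. This node is the center, and hence $x(s)\to\mathbf e_\ell$.

Put $m_s=1-x_\ell(s)>0$. In round $s$, every node of the sink moves to the center with probability at least $1-m_s$. A chain started at the center is therefore there at any given step with probability at least $1-m_s$, and it then leaves with probability $m_s$. Hence

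$$m_{s+1}\ge x_\ell(s)(1-m_s)m_s=m_s(1-m_s)^2 .$$

Thus $1/m_{s+1}\le1/m_s+2+o(1)$, which gives $\liminf_s sm_s\ge1/2$. ∎
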